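# Memory and Sample Limits for End-to-end Learning of a Convolutional Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resources needed to learn a deep non-overlapping convolutional network from Gaussian inputs. Oymak and Soltanolkotabi showed that a rank-one tensor decomposition, DeepTD, recovers the kernels once the sample size is about the *sum* of the kernel lengths. We show that computation is governed by their *product* $p$. For typical kernels, an algorithm that makes $m$ passes over $n$ samples and keeps $s$ bits needs $nms\gtrsim p$, up to logarithms and a constant per layer. The bound is unconditional. It covers all Lipschitz activations when the labels are noisy, and exact real labels under the hypotheses of DeepTD. A subsampled form of DeepTD attains it.

## 1 Introduction

Weight sharing lets a convolutional neural network (CNN) describe a function of many inputs with few parameters. With $D$ non-overlapping layers and kernels of length $d$, there are $p=d^D$ inputs and only $dD$ weights. Oymak and Soltanolkotabi [1] proved that about $dD\log D$ Gaussian samples determine these weights approximately, through the best rank-one approximation of an empirical tensor.

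They left open how to compute this approximation, and expressed the belief that guarantees for alternating least squares (ALS) and related methods would apply. The guarantees proved since then need far more data. Bruna [2] uses about $d^{\lceil D/2\rceil}$ samples for tensor unfolding and $d^{D-1}$ for online stochastic gradient descent (SGD). Lower bounds for linear tensor models do not settle the matter, since nonlinear activations and noiseless labels give the learner additional information.

We prove that this information does not remove the obstruction. The learner may be told the activations and the entries of every kernel, so that it only has to find the order of these entries. Even then, the product of samples, passes and memory must be nearly $p$. At the sample size of [1], ALS therefore needs about $d^{D-2}$ iterations. The exponent $D-1$ of online SGD is also optimal among one-pass methods that store about as much as the weights.

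## 2 Problem formulation and models

We use the network model of [1], with inputs drawn from $\gamma=\mathcal N(0,I_p)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1 (Non-overlapping CNN).** Let $D\ge2$, $d_\ell\ge2$ and $p=\prod_\ell d_\ell$. Layer $\ell$ has a unit-norm kernel $k^{(\ell)}\in\mathbb R^{d_\ell}$ and a 1-Lipschitz activation $\phi_\ell$. Starting from $h^{(0)}=x$, it cuts $h^{(\ell-1)}$ into consecutive patches $h^{(\ell-1)}[i]$ of length $d_\ell$ and computes
$$h^{(\ell)}_i=\phi_\ell\big(\langle k^{(\ell)},h^{(\ell-1)}[i]\rangle\big).$$
We write $H(x)=h^{(D-1)}$, $z(x)=\langle k^{(D)},H(x)\rangle$ and $f(x)=\phi_D(z(x))$.

Other norms and Lipschitz constants reduce to these by rescaling. As in [1], the *diffuseness* is $\mu=\max_\ell\sqrt{d_\ell}\|k^{(\ell)}\|_\infty$, and the *gain* $\alpha$ is the product over layers of the expected slope of the activation. The network is *$S$-smooth* if each $\phi_\ell'$ is $S$-Lipschitz.

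**Definition 2.2 (Shuffled network).** Let $\theta=(\pi_1,\dots,\pi_D)$ consist of independent uniform permutations. The shuffled network $f_\theta$ has kernels $\pi_\ell k^{(\ell)}$ and the same activations. We define $H_\theta$ and $z_\theta$ likewise.

Shuffling only permutes the input coordinates. It preserves the gain, the diffuseness and the law of every unit.

**Definition 2.3 (Effective dimension).** With $b_\ell=|\mathbf 1^Tk^{(\ell)}|$, set
$$\beta_\ell=\frac{\max(1,b_\ell^2)}{d_\ell-1},\qquad p_{\rm eff}=\prod_{\ell=1}^D\beta_\ell^{-1}.$$

We always have $p_{\rm eff}\le p$. If all $b_\ell\le1$ and $d_\ell\ge2D$, then $p_{\rm eff}\ge p/2$. For independent normalized Gaussian kernels, $\mathbb E[p/p_{\rm eff}]\le4^D$. Some dependence on $b_\ell$ is necessary, because shuffling a constant kernel hides nothing.

**Definition 2.4 (Algorithm and advantage).** An $(n,m,s)$-algorithm makes $m$ passes over $n$ i.i.d. samples. After reading a sample, it replaces its $s$-bit state by an arbitrary measurable function of the state, the sample, the time and a random seed. Its output is a function of the final state and the seed. If $Q_\theta$ is the law of the output, the *advantage* is
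$$\mathrm{Adv}=\inf_Q\ \mathbb E_\theta\,\mathrm{TV}(Q_\theta,Q).$$

The algorithm may depend on the unshuffled network, and the work done on each sample is unrestricted. A small advantage rules out both recovery and prediction. Indeed, every unit-norm estimate $\hat k^{(\ell)}$ and every predictor $\hat f$ of variance at most one satisfy
$$\mathbb E\langle\hat k^{(\ell)},\pi_\ell k^{(\ell)}\rangle^2\le\beta_\ell+\mathrm{Adv},\qquad \mathbb E\,\mathrm{Cov}(\hat f,f_\theta)^2\le p_{\rm eff}^{-1}+\mathrm{Adv}.\tag{2.1}$$
This is proved in Section 7.1.

## 3 Algorithm: subsampled DeepTD

DeepTD arranges each input $x_i$ as a $d_1\times\dots\times d_D$ tensor $X_i$. It returns the best rank-one approximation of
$$T_n=\frac1n\sum_{i=1}^n(y_i-y_{\rm avg})X_i.$$
Let $T=\mathbb E[yX]$ and $L=\alpha\bigotimes_\ell k^{(\ell)}$. For $S$-smooth networks, Theorem 4.7 of [1] states that
$$\|T-L\|_F\le\sqrt{8\pi}\,\mu SD\big/\sqrt{\min\nolimits_\ell d_\ell}.\tag{3.1}$$

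The following variant trades samples for memory. Suppose all $d_\ell=d$, let $j=\lfloor D/2\rfloor$, and fix an integer $t\le d^{j-1}$. For each layer $\ell$:

1. Unfold $T_n$ into a matrix whose rows are indexed by mode $\ell$ and $j-1$ other modes.
2. Draw uniform subsets $I\subset[d]^{j-1}$ and $J\subset[d]^{D-j}$ of sizes $t$ and $td$. Keep the rows $[d]\times I$ and the columns $J$.
3. Find the leading left singular vector of this submatrix by the power method. Each matrix-vector product takes one pass.
4. Reshape that vector into a $d\times t$ matrix and return its leading left singular vector.

The submatrix is never stored, so each layer uses $O(td)$ numbers.

## 4 Main results

Sections 4.1 to 4.3 give lower bounds for noisy, rounded and exact labels. Section 4.4 shows that subsampled DeepTD matches them.

### 4.1 Noisy labels

Our first result needs no further assumption on the network.

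**Theorem 4.1.** Let $y_i=f_\theta(x_i)+\varepsilon\xi_i$, where $0<\varepsilon\le1$ and the $\xi_i$ are independent standard normals. Every $(n,m,s)$-algorithm obeys
$$\mathrm{Adv}^2\le\frac{C\sqrt{\log p}}{\varepsilon^3}\cdot\frac{nms}{p_{\rm eff}}.$$

The reason is that the outputs of a shuffled network at two fixed inputs are $\sqrt{p_{\rm eff}}$ times closer, in root mean square, than the inputs are. The bound deteriorates as $\varepsilon\to0$, so the noiseless model of [1] requires more work.

### 4.2 Rounded labels

Without noise we need two definitions. The first excludes dead networks.

**Definition 4.2 (Active network).** For $\rho,\sigma\in(0,1]$, the network is $(\rho,\sigma)$-active if $\mathbb P(|H_1(x)-u|\ge\sigma)\ge\rho$ for every $u\in\mathbb R$.

The second is a Cramér condition, which we impose on the last kernel only.

**Definition 4.3 (Nonlattice kernel).** A kernel $k\in\mathbb R^d$ is $U$-nonlattice if $\big|\frac1d\sum_je^{iu\sqrt d\,k_j}\big|\le\frac34$ for all $1\le|u|\le U$.

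**Lemma 4.4.**

(a) If the network is $S$-smooth, $\alpha\ne0$ and the right side of (3.1) is at most $|\alpha|/2$, then it is $(c\alpha^4,|\alpha|/4)$-active.

(b) A ReLU network with $b_\ell=0$ and $\|k^{(\ell)}\|_\infty\le c$ for $1<\ell<D$ is $(c,16^{-D})$-active.

(c) A normalized Gaussian kernel in $\mathbb R^d$ is $e^{cd}$-nonlattice with probability at least $1-Ce^{-cd}$.

**Theorem 4.5.** Let $B\ge1$. Suppose the network is $(\rho,\sigma)$-active, $k^{(D)}$ is $(2^Bp)^{12}$-nonlattice, and $\rho d_D\ge C(B+\log p)$. Let the labels be read to $B$ binary places, as $\lfloor2^Bf_\theta(x_i)+u\rfloor$, where one uniform offset $u\in[0,1]$ is shared by all samples and known to the learner. Every $(n,m,s)$-algorithm obeys
$$\mathrm{Adv}^2\le\Big(\frac{\log p}{\rho\sigma}\Big)^C\frac{nms}{p_{\rm eff}}.$$

The bound does not depend on $B$, although the rounding error may be exponentially small in $d_D$. By Lemma 4.4(b), it applies to deep ReLU networks with a loss of one constant per layer.

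### 4.3 Exact labels

With exact labels, some continuous parameter must be unknown. Otherwise one sample could single out $\theta$ from a finite list. A tiny unknown bias in the output neuron turns out to be enough. The resulting network belongs to the model of [1], with last activation $\phi_D(\cdot+\lambda)$.

**Theorem 4.6 (Main theorem).** Suppose the network is $(\rho,\sigma)$-active and $S$-smooth with $S\le p$. Suppose also that $k^{(D)}$ is $p^C$-nonlattice and $\rho\sigma^2d_D\ge C\mu^2\log p$. Draw $\lambda\sim\mathcal N(0,p^{-8})$ once, include it in the unknown parameter, and give the learner the exact real labels
$$y_i=\phi_D(z_\theta(x_i)+\lambda).$$
Every $(n,m,s)$-algorithm obeys
$$\mathrm{Adv}^2\le\mu^2\Big(\frac{\log p}{\rho\sigma}\Big)^C\frac{nms}{p_{\rm eff}}.$$

Consider the regime of [1], with constant gain, diffuse kernels and a small right side in (3.1), and take a typical last kernel. By Lemma 4.4 and (2.1), a constant correlation with any kernel having small $\beta_\ell$ requires
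$$nms\ge p_{\rm eff}/\mathrm{polylog}(p).$$
For fixed depth, equal lengths and bounded $b_\ell$, this has three consequences, each up to logarithms. We assume that stored numbers have polylogarithmically many bits.

- **ALS.** A factor update takes one pass and $O(d)$ stored numbers. At the sample size $n\approx d$ of [1], randomly started ALS needs $d^{D-2}$ updates, counting all restarts.
- **Online SGD.** Every one-pass method that stores $O(d)$ numbers needs $d^{D-1}$ samples, whatever its loss and update rule. This matches the upper bound in [2].
- **Overparameterization.** A student of any architecture that is trained by SGD for polylogarithmically many epochs needs $d^D/n$ parameters.

### 4.4 Attaining the lower bound

**Theorem 4.7.** Fix $D\ge4$ and $1<a\le\lfloor D/2\rfloor$. Let all $d_\ell=d\to\infty$, with $\mu=d^{o(1)}$ and with $S$ and $1/|\alpha|$ bounded. Subsampled DeepTD with $t=\lfloor d^{a-1}\rfloor$ runs with
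$$n=\lceil d^{D-a}\log d\rceil,\qquad m=O(\log d),\qquad s=O(d^a\log d).$$
With probability $1-o(1)$, its estimates have absolute correlation $1-o(1)$ with all the kernels.

For a learner with about $d^a$ bits and logarithmically many passes, the optimal sample exponent is therefore $D-a$ throughout this range.

## 5 Related work

**Neural networks:** The closest works are [1] and [2], whose recovery results are upper bounds. At depth two, nearly linear sample sizes are attained efficiently [3, 4]. This agrees with our bound, which becomes an obstruction at depth three. Barzilai and Shamir [5] prove limitations of SGD for multi-index targets.

**Tensor decomposition:** The closest lower bound is due to Dudeja and Hsu [6], whose computational model we adopt. They prove $nms\gtrsim d^D$ for asymmetric tensor PCA, where each sample is a rank-one tensor plus Gaussian noise. They deduce that overparameterization is needed there, and note that the unfolding method of Montanari and Richard [7] attains the bound. We obtain this tradeoff for each nonlinear network separately, and without noise. Luo and Zhang [8] give low-degree evidence of hardness for linear tensor regression.

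**Memory and communication:** Our reduction to one sample uses an inequality of Jayram [9], in the form given by Braverman et al. [10]. The link between transportation inequalities and data processing appears in Raginsky [11] and is used in [10]. Other memory bounds concern the accuracy of linear regression with little or no noise [12, 13] and non-Gaussian component analysis [14]. Our treatment of noiseless labels borrows three classical ideas: characteristic function bounds for permutation sums [15], Legendre kernels [16], and the heat flow proof of entropy subadditivity [17].

## 6 Conclusion

The sample guarantee of DeepTD cannot be realized with both little memory and few passes once the depth exceeds two. We determined the tradeoff up to logarithms at fixed depth. Our bounds do not exclude algorithms whose running time is polynomial in $p$. Two cases also remain open: ReLU networks with labels of infinite precision, and noiseless labels when the last kernel has entries $\pm1/\sqrt d$.

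## 7 Proofs

We write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for finite measures, $K(\nu)=\mathrm{KL}(\nu\|\gamma)$, and $\varphi_\varepsilon$ for the $\mathcal N(0,\varepsilon^2)$ density.

### 7.1 Useful lemmas and definitions

We use three known facts.

**(F1)** [18] Every probability measure $\nu$ has a coupling $x\sim\nu$, $\tilde x\sim\gamma$ with $\mathbb E\|x-\tilde x\|^2\le2K(\nu)$.

**(F2)** [19] An $M$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathrm{Var}\,Y\le\mathbb E\|\nabla Y\|^2$ and $\mathbb P(|Y-\mathbb EY|>u)\le2e^{-u^2/2M^2}$. If $Y$ has a continuous density $q$, Gaussian isoperimetry gives $2Mq(y)\ge\min\{\mathbb P(Y<y),\mathbb P(Y>y)\}$.

**(F3)** [10, Lemma 2] Consider a blackboard protocol for $n$ players with independent inputs. For $e\in\{0,1\}^n$, let $\Pi_e$ be the law of the transcript when player $i$ has an input from $P_{e_i}$. Then $\mathsf h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_i\mathsf h^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_i})$, where $\mathbf e_i$ is the $i$th basis vector.

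**Lemma 7.1 (Contraction).** For fixed $x,x'$,
$$\mathbb E_\theta(f_\theta(x)-f_\theta(x'))^2\le\mathbb E_\theta(z_\theta(x)-z_\theta(x'))^2\le\beta_D\,\mathbb E_\theta\|H_\theta(x)-H_\theta(x')\|^2\le\frac{\|x-x'\|^2}{p_{\rm eff}}.$$

*Proof.* The second moment matrix of $\pi_\ell k^{(\ell)}$ has eigenvalue $b_\ell^2/d_\ell$ on $\mathbf 1$ and eigenvalue $(1-b_\ell^2/d_\ell)/(d_\ell-1)$ on $\mathbf 1^\perp$. Both are at most $\beta_\ell$. The inputs of layer $\ell$ are independent of $\pi_\ell$. Summing over patches, its convolution multiplies the expected squared distance by at most $\beta_\ell$. Its activation does not increase that distance. ∎

To prove (2.1), note that both quantities lie in $[0,1]$, so replacing $Q_\theta$ by $Q$ costs at most the total variation distance. For an output independent of $\theta$, the first inequality is the eigenvalue bound above. For the second, let $\mathbb E_\theta a(\theta)^2=1$. By the lemma, $\mathbb E_\theta[a(\theta)f_\theta]$ is $p_{\rm eff}^{-1/2}$-Lipschitz. Its covariance with $\hat f$ is thus at most $p_{\rm eff}^{-1/2}$ by (F2). Now maximize over $a$.

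**Lemma 7.2 (Reduction to one sample).** Let $P_\theta$ be the law of a sample and let $P_0$ be any fixed law. Suppose that $\mathbb E_\theta\mathsf h^2(\mathcal MP_\theta,\mathcal MP_0)\le\Delta$ for every map $\mathcal M$ taking at most $2^{ms}$ values, where $\mathcal MP$ is the image of $P$. Then $\mathrm{Adv}^2\le Cn\Delta$.

*Proof.* Fix the seed and give one sample to each player. The successive states form a transcript, to which we apply (F3) with $P_1=P_\theta$. In the $i$th term, all other samples have law $P_0$. Given these samples, the transcript is determined by the $m$ states written by player $i$. It is therefore a function of sample $i$ that takes at most $2^{ms}$ values and does not depend on $\theta$. By joint convexity of $\mathsf h^2$, the expected term is at most $\Delta$. Finally, $\mathrm{TV}\le\mathsf h$. ∎

Given such a map and a fixed $y$, the level sets of $\mathcal M(\cdot,y)$ partition $\mathbb R^p$. Let $w_r$ be their Gaussian measures and $\nu_r$ the conditional laws of $\gamma$. These depend on $y$ and satisfy
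$$\sum_rw_r\nu_r=\gamma,\qquad\sum_rw_rK(\nu_r)=\sum_rw_r\log\frac1{w_r}\le ms.\tag{7.1}$$

Suppose now that $y=F_\theta(x)+\varepsilon\xi$, where $F$ is $f$ or $z$ and $\varepsilon\le1$. Define
$$q_{\theta,\nu}(y)=\int\varphi_\varepsilon(y-F_\theta)\,d\nu,\qquad q=q_{\theta,\gamma}.$$
The density $q$ does not depend on $\theta$, and we take $P_0=\gamma\otimes q$. Revealing $y$ along with $\mathcal M$ can only increase $\mathsf h$. By (F2), some interval $\mathcal Y$ of length $C\sqrt{\log p}$ has $q$-mass at least $1-1/p$. Hence
$$\mathsf h^2(\mathcal MP_\theta,\mathcal MP_0)\le\frac2p+\int_{\mathcal Y}\sum_rw_r\Big(\sqrt{q_{\theta,\nu_r}(y)}-\sqrt{q(y)}\Big)^2dy.\tag{7.2}$$
Because $\nu_r$ varies with $y$, we must bound the integrand pointwise.

### 7.2 Noisy labels (Proof of Theorem 4.1)

Take $F=f$ and couple $\nu$ with $\gamma$ by (F1). The function $\sqrt{\varphi_\varepsilon}$ is $C\varepsilon^{-3/2}$-Lipschitz. The reverse triangle inequality in $L^2$ and Lemma 7.1 give
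$$\mathbb E_\theta\Big(\sqrt{q_{\theta,\nu}(y)}-\sqrt{q(y)}\Big)^2\le\frac C{\varepsilon^3}\,\mathbb E(f_\theta(x)-f_\theta(\tilde x))^2\le\frac{CK(\nu)}{\varepsilon^3p_{\rm eff}}.$$
The theorem follows from (7.1), (7.2) and Lemma 7.2. ∎

### 7.3 Rounded labels (Proof of Theorem 4.5)

From here through Section 7.4 we take $F=z$ and write
$$d=d_D,\quad k=k^{(D)},\quad\pi=\pi_D,\quad\Lambda=\frac{\log p}{\rho\sigma},\quad\kappa=\frac{\sigma\sqrt\rho}{30}.$$
Note that $H_\theta$ does not depend on $\pi$. We may assume $n\le p$ and $\Lambda^{C}\le p$ for a large constant $C$, since otherwise the claimed bounds are trivial. Let $\varepsilon\le p^{-4}$ be such that
$$k\text{ is }\varepsilon^{-3}\text{-nonlattice},\qquad\rho d\ge C\log(1/\varepsilon).\tag{7.3}$$
Define the *spread* $R(v)\ge0$ of $v\in\mathbb R^d$ by
$$R(v)^2=\frac1d\sum_{j\le d/20}\psi(v_{2j}-v_{2j-1})^2,\qquad\psi(u)=\min\{|u|,\sigma,(p+1-|u|)_+\}.$$
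The function $R$ is $\sqrt{2/d}$-Lipschitz. The key estimate removes the factor $\varepsilon^{-3}$ from Section 7.2.

**Lemma 7.3.** For an active network satisfying (7.3), every $\nu$ and every $y$,
$$\mathbb E_\theta\Big(\sqrt{q_{\theta,\nu}(y)}-\sqrt{q(y)}\Big)^2\le\Lambda^C\,\frac{1+K(\nu)}{p_{\rm eff}}+\frac2\varepsilon\,\mathbb E_\theta\,\nu\{R(H_\theta)<\kappa\}.$$

We also need the following properties of the spread.

**Lemma 7.4.** Under the same assumptions:

(i) For fixed $\theta$ and independent $x,x'\sim\gamma$, each of $R(H_\theta(x))$ and $R(H_\theta(x)-H_\theta(x'))$ is at least $3\kappa$ with probability at least $1-\varepsilon^8$.

(ii) If $R(v)\ge\kappa$ and $|t|\le\varepsilon^{-2}$, then $|\mathbb E_\pi e^{it\langle\pi k,v\rangle}|\le e^{-c\kappa^2t^2}+\varepsilon^8$.

(iii) If $R(v)\ge\kappa$ and $\varepsilon'\ge\varepsilon$, then $\mathbb E_\pi\varphi_{\varepsilon'}(y-\langle\pi k,v\rangle)\le C/\kappa$ for all $y$. Moreover, $|q'|\le C/\kappa^2$.

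To prove the theorem, take $\varepsilon=2^{-B}p^{-4}$, which satisfies (7.3), and insert Lemma 7.3 into (7.2). By (7.1) and Lemma 7.4(i), its last term averages to at most $2\varepsilon^7$. Lemma 7.2 gives the claimed bound for the labels $y_i'=z_\theta(x_i)+\varepsilon\xi_i$.

From $y_i'$ the learner can compute $\lfloor2^B\phi_D(y'_i)+u\rfloor$. This differs from the true rounded label with probability at most $2^B\varepsilon=p^{-4}$. Passing to the true rounded labels therefore adds at most $p^{-3}$ to the advantage. It remains to prove the two lemmas.

#### 7.3.1 Proof of Lemma 7.4

(i) The coordinates of $H_\theta(x)$ are i.i.d. In both cases, the arguments of $\psi$ are therefore independent, centered, 2-Lipschitz functions of Gaussians. Condition on all but one of the units appearing in an argument. Activity then shows that its absolute value is at least $\sigma$ with probability at least $\rho$. By (F2), $\psi$ equals $\sigma$ with probability at least $\rho-2e^{-p^2/8}\ge\rho/2$. By Chernoff's bound, this happens for at least $\rho d/100$ indices, except with probability $e^{-c\rho d}\le\varepsilon^8$.

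(ii) For $A\subset[d]$ with $|A|\ge0.9d$, let $g_A(u)=|A|^{-1}\sum_{j\in A}e^{iu\sqrt d\,k_j}$. Then $|g_A(u)|\le17/18$ for $1\le|u|\le\varepsilon^{-3}$. Iterating the inequality $1-|g_A(2u)|^2\le4(1-|g_A(u)|^2)$ gives
$$1-|g_A(u)|^2\ge c\min(1,u^2)\qquad\text{for }|u|\le\varepsilon^{-3}.$$
Put $u_j=t(v_{2j}-v_{2j-1})/\sqrt d$. Averaging over independent swaps within the pairs gives
$$|\mathbb E_\pi e^{it\langle\pi k,v\rangle}|\le\mathbb E_\pi\prod_{j\le d/20}\Big|\cos\Big(\tfrac12u_j\sqrt d\,(k_{\pi(2j)}-k_{\pi(2j-1)})\Big)\Big|.$$
Reveal the pairs in order. Pair $j$ is drawn without replacement from a set $A$ of size at least $0.9d$. Its squared cosine has conditional mean at most $(1+|g_A(u_j)|^2)/2$. Whenever $\psi(v_{2j}-v_{2j-1})>0$, we have $|u_j|\le\varepsilon^{-3}$. The expected product is therefore at most
$$\exp\big(-cR(v)^2\min(t^2,d/\sigma^2)\big)\le e^{-c\kappa^2t^2}+e^{-c\rho d}.$$

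(iii) Apply Fourier inversion, using (ii) for $|t|\le\varepsilon^{-2}$ and the factor $e^{-\varepsilon^2t^2/2}$ beyond. For $q'$, use that $|\mathbb Ee^{itz_\theta}|\le e^{-c\kappa^2t^2}+2\varepsilon^8$ in the first range, by (i) and (ii). ∎

#### 7.3.2 Proof of Lemma 7.3

**A one-sided substitute for $\varphi_\varepsilon$.** Let $N=\lceil C\log p\rceil$, let $\mathsf P_j$ be the Legendre polynomials, and set
$$\eta_0(u)=\mathbf 1_{[0,1]}(u)\sum_{j<N}(2j+1)\mathsf P_j(1-2u),\qquad\eta(u)=\kappa^{-1}(\eta_0*\eta_0*\eta_0)(u/\kappa).$$
The function $\eta_0$ has integral one, and its moments of orders $1,\dots,N-1$ vanish. It is bounded by $N^2$ and has total variation at most $CN^4$. Hence $\eta$ is supported on $[0,3\kappa]$ and
$$|\eta|,|\eta'|,|\eta''|\le\Lambda^C,\qquad|\hat\eta(t)|\le\frac{\Lambda^C}{1+|t|^3},\qquad|1-\hat\eta(t)|\le N^6\frac{(3\kappa|t|)^N}{N!}.$$
Put $\zeta=\varphi_\varepsilon-\eta$. Then
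$$\int|\hat\zeta(t)|e^{-c\kappa^2t^2/2}dt+2\varepsilon^4\int|\hat\zeta|+\int_{|t|>\varepsilon^{-2}}|\hat\zeta|\le p^{-2}.\tag{7.4}$$
Indeed, the first term is at most $C\varepsilon^2\kappa^{-3}+N^6\kappa^{-1}(C/\sqrt N)^N$, and the other two are at most $\Lambda^C\varepsilon^3$.

**The cost of the substitution.** Couple $x\sim\nu$ with $\tilde x\sim\gamma$ by (F1), independently of $\theta$. Write $H,z$ and $\tilde H,\tilde z$ for the corresponding values of $H_\theta,z_\theta$. Let $\mathbb E_x$ denote expectation over the coupling, and put $\Delta=2K(\nu)/p_{\rm eff}$. The event
$$E=\big\{\sqrt{2/d}\,\|H-\tilde H\|\le\kappa\big\}$$
does not involve $\pi$. Since $\beta_D\ge1/d$, Lemma 7.1 gives
$$\mathbb P(E^c)\le2\Delta/\kappa^2,\qquad\mathbb E(z-\tilde z)^2\le\Delta.$$

Let primes denote an independent copy of the coupling, with the same $\theta$. On $E\cap E'$ we have $R(H-H')\ge R(\tilde H-\tilde H')-2\kappa$. For $|t|\le\varepsilon^{-2}$, Lemma 7.4(i) and (ii) thus give
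$$\mathbb E_\theta\big|\mathbb E_x\mathbf 1_Ee^{itz}\big|^2=\mathbb E\big[\mathbf 1_{E\cap E'}\,\mathbb E_\pi e^{it\langle\pi k,H-H'\rangle}\big]\le e^{-c\kappa^2t^2}+2\varepsilon^8.$$
By Fourier inversion and (7.4), $\mathbb E_\theta|\mathbb E_x\mathbf 1_E\,\zeta(z-y)|\le p^{-2}$.

On $E^c$ we bound $|\eta|$ by $\Lambda^C$. For $\varphi_\varepsilon$ we use Lemma 7.4(iii) if $R(H)\ge\kappa$, and the bound $1/\varepsilon$ otherwise. Altogether,
$$\mathbb E_\theta|\mathbb E_x\zeta(z-y)|\le p^{-2}+\Lambda^C\Delta+\varepsilon^{-1}\mathbb P(R(H)<\kappa).\tag{7.5}$$
For the identity coupling of $\gamma$ with itself, $E$ always holds. Hence also $|\mathbb E_x\zeta(\tilde z-y)|\le p^{-2}$.

**Comparing the densities.** Assume $\mathbb P(\tilde z>y)\le\mathbb P(\tilde z<y)$. In the other case, reflect $\eta$. Applying (F2) to $\tilde z+\varepsilon\xi$ gives $q(y)\ge\mathbb P(\tilde z>y)/8$. By Taylor's formula, $q_{\theta,\nu}(y)-q(y)=A_1+A_2$, where
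$$A_1=\mathbb E_x[\eta'(\tilde z-y)(z-\tilde z)],$$
$$|A_2|\le\Lambda^C\,\mathbb E_x(z-\tilde z)^2+|\mathbb E_x\zeta(z-y)|+|\mathbb E_x\zeta(\tilde z-y)|.$$
Since $\eta'$ vanishes on $(-\infty,0]$, Cauchy–Schwarz gives $A_1^2\le\Lambda^Cq(y)\,\mathbb E_x(z-\tilde z)^2$. Finally,
$$\Big(\sqrt{q_{\theta,\nu}(y)}-\sqrt{q(y)}\Big)^2\le\min\Big\{\frac{(A_1+A_2)^2}{q(y)},\,|A_1+A_2|\Big\}\le\frac{4A_1^2}{q(y)}+2|A_2|.$$
Averaging over $\theta$ and using (7.5) proves the lemma. ∎

### 7.4 Exact labels (Proof of Theorem 4.6)

Let $\chi=\varphi_{p^{-4}}$ be the density of $\lambda$. We will choose $\tau=p^{-C_1}$ and then $\varepsilon=p^{-C_2}$, with $C_1,C_2$ large absolute constants. The hypotheses ensure (7.3). We may reveal $y=z_\theta(x)+\lambda$ in place of the label, and we keep $P_0=\gamma\otimes q$.

First we remove degenerate inputs. Define the cutoff
$$G=g(\|\nabla z_\theta\|)^2\,g(R(H_\theta))^2,\qquad g(u)=\min\{1,(u/\kappa-1)_+\}.$$
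Under $\gamma$, the quantity $\|\nabla z_\theta\|^2$ is a sum of $d$ independent terms in $[0,\mu^2/d]$. By (F2), its mean is at least $\mathrm{Var}\,H_1\ge\rho\sigma^2$. Chernoff's bound and Lemma 7.4(i) give
$$\int(1-G)\,d\gamma\le2\varepsilon^8.\tag{7.6}$$
For $\nu\ll\gamma$, the coarea formula shows that the image of $G\nu$ under $z_\theta$ has a density. We call it $a_\nu$. Let $\nu_t$ denote the Ornstein–Uhlenbeck evolution of $\nu$.

**Lemma 7.5.** If $d\nu/d\gamma$ is bounded, then for every $y$,
$$\mathbb E_\theta\int\chi(y-u)\Big(\sqrt{a_\nu(u)}-\sqrt{q(y)}\Big)^2du\le\mu^2\Lambda^C\frac{1+K(\nu)}{p_{\rm eff}}+\frac C\varepsilon\,\mathbb E_\theta\int(1-G)\,d\nu_\tau.$$

By (7.6), weighting the sample law by $G$ moves it by at most $2\varepsilon^8$ in $\mathsf h^2$. Under the weighted law, the change of variable $\lambda=y-z_\theta(x)$ shows that $(\lambda,\mathcal M,y)$ has density $\chi(\lambda)w_ra_{\nu_r}(y-\lambda)$. Under $P_0$, with $\lambda$ independent, it has density $\chi(\lambda)w_rq(y)$. As in (7.2),
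$$\mathbb E_\lambda\mathsf h^2(\mathcal MP_{\theta,\lambda},\mathcal MP_0)\le\frac Cp+2\int_{\mathcal Y}\sum_rw_r\int\chi(y-u)\Big(\sqrt{a_{\nu_r}(u)}-\sqrt{q(y)}\Big)^2du\,dy.$$
Apply Lemma 7.5 and (7.1). Since $\sum_rw_r(\nu_r)_\tau=\gamma$, the last term of the lemma averages to at most $C\varepsilon^7$. Lemma 7.2, with parameter $(\theta,\lambda)$, now proves the theorem.

#### 7.4.1 Proof of Lemma 7.5

Write $z=z_\theta$, $K=K(\nu)$, $v_t=\nabla\log(d\nu_t/d\gamma)$ and $I_t=\int\|v_t\|^2d\nu_t$. We use standard properties of the semigroup [19]. The function $I_t$ is nonincreasing, $\int_0^\infty I_t\,dt=K$, and $K(\nu_t)\le K$. For Lipschitz $\Psi$,
$$\frac d{dt}\int\Psi\,d\nu_t=-\int\langle\nabla\Psi,v_t\rangle\,d\nu_t.\tag{7.7}$$
By (F1), we also have $\int\|x\|^2d\nu_t\le2p+4K$.

Put $a_t=a_{\nu_t}$ and define
$$\Phi(a)=\frac{(a-q(y))^2}{a+q(y)},\qquad\mathcal E(t)=\int\chi(y-u)\,\Phi(a_t(u))\,du.$$
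The function $\Phi(a)$ lies between $(\sqrt a-\sqrt{q(y)})^2$ and twice that quantity. It satisfies $|\Phi'|\le3$ and $0\le\Phi''(a)\le8/a$. It suffices to bound $\mathbb E_\theta\mathcal E(0)$.

**The derivative of $\mathcal E$.** Let $[\Psi]$ denote the density of the image of $\Psi\mathbf 1_{G>0}\nu_t$ under $z$. Set $j_t=[G\langle\nabla z,v_t\rangle]$ and $V=G\nabla z/\|\nabla z\|^2$. Testing against functions of $z$, formula (7.7) and Gaussian integration by parts give
$$\partial_ta_t=\partial_uj_t-[\langle\nabla G,v_t\rangle],\qquad\partial_ua_t=[\langle V,v_t\rangle+\operatorname{div}V-\langle x,V\rangle].\tag{7.8}$$
The map $t\mapsto a_t\in L^1$ is continuous at zero and continuously differentiable for $t>0$, because $t\mapsto d\nu_t/d\gamma\in L^2(\gamma)$ is. Thus $a_t,j_t\in W^{1,1}(\mathbb R)$ for $t>0$, which justifies the integration by parts below.

By the chain rule, $\nabla z$ is $DS$-Lipschitz. Almost everywhere we therefore have
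$$\|\nabla G\|+|\operatorname{div}V-\langle x,V\rangle|\le p^C\sqrt G\,(1+\|x\|).$$
Here and in (7.9), the exponent does not depend on $C_1$ or $C_2$. Integrating by parts in $u$ gives
$$|\mathcal E'(t)|\le\int\chi(y-u)\,\Phi''(a_t)\,|\partial_ua_t|\,|j_t|\,du+p^C\sqrt{I_t}.$$
Cauchy–Schwarz on the level sets of $z$ gives $[\sqrt G\,\Psi]^2\le a_t[\Psi^2]$. Applying this to $\partial_ua_t$ and $j_t$ yields
$$|\mathcal E'(t)|\le\frac C{\kappa^4}\int_{G>0}\chi(y-z)\langle\nabla z,v_t\rangle^2d\nu_t+p^C\big(\sqrt{I_t}+1+K\big).\tag{7.9}$$

**Averaging over the shuffle.** Fix $x$, a vector $v$ and the lower permutations. Then $\langle\nabla z,v\rangle=\langle\pi k,w\rangle$, where $w=\partial_vH_\theta(x)$. Its mean over $\pi$ has absolute value at most $b_D\|w\|/\sqrt d$.

Reveal $\pi$ in decreasing order of $|w_i|$. Coupling by a transposition bounds the martingale increments by $4|w_i|\|k\|_\infty$. By Azuma's inequality, except with probability $p^{-6}$,
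$$|\langle\pi k,w\rangle|\le\big(b_D+C\mu\sqrt{\log p}\big)\|w\|/\sqrt d.$$
On the exceptional event we use $\chi\le p^4$ and $|\langle\pi k,w\rangle|\le\|w\|$. Since $G>0$ implies $R(H_\theta)\ge\kappa$, Lemma 7.4(iii) applies to $\chi$. The infinitesimal form of Lemma 7.1 then gives
$$\mathbb E_\theta\big[\mathbf 1_{G>0}\,\chi(y-z)\langle\nabla z,v\rangle^2\big]\le\frac{C\mu^2\log p}\kappa\,\beta_D\,\mathbb E\|w\|^2\le\mu^2\Lambda^C\frac{\|v\|^2}{p_{\rm eff}}.$$
Neither $\nu_t$ nor $v_t$ depends on $\theta$, so we may insert this into (7.9). Using $\int_0^\tau\sqrt{I_t}\,dt\le\sqrt{\tau K}$ and taking $C_1$ large, we obtain
$$\mathbb E_\theta|\mathcal E(0)-\mathcal E(\tau)|\le\mu^2\Lambda^C\frac K{p_{\rm eff}}+\frac{1+K}p.\tag{7.10}$$

**The value at time $\tau$.** By (7.8) and $I_\tau\le K/\tau$, we have $\|\partial_ua_\tau\|_1\le p^{C+C_1}(1+K)$. Comparing both densities with $a_\tau*\varphi_\varepsilon$ gives
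$$\|a_\tau-q_{\theta,\nu_\tau}\|_1\le\varepsilon p^{C+C_1}(1+K)+\int(1-G)\,d\nu_\tau.$$
Choose $C_2$ so that the first term is at most $(1+K)p^{-6}$. Since $|\Phi'|\le3$ and $\chi\le p^4$, replacing $a_\tau$ by $q_{\theta,\nu_\tau}$ changes $\mathcal E(\tau)$ by at most $3p^4$ times this distance. Moreover, by Lemma 7.4(iii),
$$\Phi(q_{\theta,\nu_\tau}(u))\le4\Big(\sqrt{q_{\theta,\nu_\tau}(u)}-\sqrt{q(u)}\Big)^2+\frac{C|u-y|}{\kappa^2}.$$
Apply Lemma 7.3 to $\nu_\tau$ at each $u$, noting that $\mathbf 1\{R(H_\theta)<\kappa\}\le1-G$. Integrating against $\chi(y-u)$ and adding (7.10) proves the lemma. ∎

### 7.5 Attaining the lower bound (Proof of Theorem 4.7)

Let $\mathcal S$ extract the $td\times td$ submatrix. Each entry is kept with probability $\omega=(td)^2/p$.

The matrix $\mathcal S(L)$ equals $\alpha(k^{(\ell)}\otimes u_I)v_J^T$, where $u,v$ are tensor products of the other kernels. The relative variances of $\|u_I\|^2$ and $\|v_J\|^2$ are at most $\mu^{2D}/t=o(1)$. Its singular value is therefore $(1+o(1))|\alpha|\sqrt\omega$ in probability.

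By (3.1) and Markov's inequality, $\|\mathcal S(T-L)\|_F=o(\sqrt\omega)$ in probability. For unit vectors $u',v'$, the variable $(y-\mathbb Ey)\,u'^T\mathcal S(X)v'$ has bounded subexponential norm by (F2). Since $n\ge td$, Bernstein's inequality over a net of size $9^{2td}$ gives
$$\|\mathcal S(T_n-T)\|_{\rm op}=O(\sqrt{td/n})=o(\sqrt\omega)$$
with probability $1-o(1)$. Here, replacing $\mathbb Ey$ by $y_{\rm avg}$ adds only $O(\sqrt{td}/n)$ in probability.

Thus $\mathcal S(T_n)$ equals $\mathcal S(L)$ up to relative error $o(1)$ in operator norm. A random start has overlap at least $1/(td)$ with the leading singular vector, with probability $1-o(1)$. After $O(\log d)$ power iterations, the iterate is within $o(1)$ of $\pm k^{(\ell)}\otimes u_I/\|u_I\|$. Step 4 then returns $\pm k^{(\ell)}+o(1)$.

Keeping $O(\log d)$ bits per number makes the error in each product smaller than any prescribed power of $1/d$. This is negligible compared with $\omega/(td)$. ∎

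### 7.6 Verifying the assumptions (Proof of Lemma 4.4)

Suppose $H_1$ has standard deviation $\sigma_0$ and kurtosis $\mathcal K$. Then $\mathbb E(H_1-u)^4\le8\mathcal K(\mathbb E(H_1-u)^2)^2$ for every $u$. By the Paley–Zygmund inequality, the network is $(c/\mathcal K,\sigma_0/2)$-active.

(a) We have $\sigma_0^2=\mathrm{Var}\,z\ge\mathrm{Var}\,f\ge\|T\|_F^2\ge\alpha^2/4$. By (F2), $\mathcal K\le C/\sigma_0^4$.

(b) We show inductively that the hidden pre-activations are centered and have kurtosis at most 4. This holds in the first layer. Let $Z$ be such a variable, scaled to unit variance. Hölder's inequality gives $\mathbb E|Z|\ge1/2$, so $\mathbb EZ_+\ge1/4$ and
$$\sqrt{\mathrm{Var}\,Z_+}\ge\mathrm{Cov}(Z_+,Z)=\mathbb EZ_+^2\ge1/16.$$
Hence $Z_+$ has bounded kurtosis. The next hidden pre-activation is centered, with kurtosis at most $3+C\|k^{(\ell)}\|_\infty^2\le4$. It follows that $\sigma_0\ge16^{1-D}$ and $\mathcal K\le C$.

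(c) Let $k=g/\|g\|$ with $g$ standard normal. Except with probability $Ce^{-cd}$, we have $0.9\le\|g\|/\sqrt d\le1.1$. The function $d^{-1}\sum_je^{iug_j}$ is then 1.1-Lipschitz in $u$. Hoeffding's inequality on a grid of spacing $0.01$ shows that it stays within $0.05$ of $e^{-u^2/2}$ for $|u|\le2e^{cd}$, with a failure probability of the same order. Finally, $e^{-1/2.42}+0.05<3/4$. ∎

## References

[1] S. Oymak and M. Soltanolkotabi. End-to-end learning of a convolutional neural network via deep tensor decomposition. arXiv:1805.06523, 2018. Journal version in *Information and Inference*, 2021.

[2] J. Bruna. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347.

[3] Y. Cao and Q. Gu. Tight sample complexity of learning one-hidden-layer convolutional neural networks. NeurIPS, 2019.

[4] G. Dai and J. Bruna. The multiscale single-index model: an MSE analysis of online SGD dynamics. arXiv:2611.09682.

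[5] D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

[6] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[7] A. Montanari and E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.

[8] Y. Luo and A. R. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. arXiv:2206.08756.

[9] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016. arXiv:1506.07216.

[11] M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 2016.

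[12] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[13] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

[14] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[15] W. R. van Zwet. On the Edgeworth expansion for the simple linear rank statistic. In *Nonparametric Statistical Inference*, 1982.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[19] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
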